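# Large-Sample Learning of Bayesian Networks is NP-Hard with Two Parents, and Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding the Bayesian network with the fewest parameters that represents a given distribution over $n$ variables. Chickering, Meek and Heckerman proved this problem NP-hard when each node may have $k\ge 3$ parents, and conjectured the same for $k=2$. We prove their conjecture, using strictly positive distributions over binary variables. We then show that it is NP-hard to distinguish distributions represented exactly by a two-parent network from distributions at total variation distance $1-o(1)$ from every network with at most $n^{1/2-\epsilon}$ parents per node. We also show that the minimum number of parameters is NP-hard to approximate within $2^{(1-\epsilon)n}$, although the complete graph achieves the factor $2^n$. All three results hold in the presence of independence, inference and information oracles.

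## 1 INTRODUCTION

The standard justification for learning Bayesian networks by heuristic search is that finding the best network is intractable. Chickering (1996) proves this for a Bayesian score on small datasets, and Dasgupta (1999) proves it for maximum-likelihood polytrees. Chickering, Meek and Heckerman (2003) treat the large-sample limit, where the goal becomes to find the simplest structure that represents the generative distribution. They show that this is NP-hard, even with several oracles, and even when each node has at most $k$ parents for any $k\ge3$ (see also Chickering, Heckerman and Meek, 2004). Trees can be learned efficiently (Chow and Liu, 1968), which leaves the case $k=2$. They conjecture that it is hard.

Later work has refined this picture. Claassen, Mooij and Heskes (2013) show that sparse causal models with hidden variables can be recovered with polynomially many independence tests. Brustle, Cai and Daskalakis (2020) show that, ignoring computation, polynomially many samples suffice to learn a network with a bounded number of parents per node. Bhattacharyya, Choo, Gayen and Myrisiotis (2025) extend the large-sample hardness result to the search problem in which a small network is promised to exist. These large-sample hardness results concern exact optimization and exact representation. They do not exclude an efficient learner that uses a few times too many parameters, or that fits the distribution only roughly.

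In this paper, we settle the case $k=2$ and exclude both kinds of learner. For distributions over $n$ binary variables and any fixed $\epsilon>0$, we prove the following.

1. Large-sample learning is NP-hard for every $k\ge2$, even for strictly positive distributions (Theorem 7).
2. It is NP-hard to distinguish distributions represented exactly by a two-parent network from distributions at distance $1-o(1)$ from all networks with at most $n^{1/2-\epsilon}$ parents per node (Theorem 11).
3. It is NP-hard to distinguish distributions that need at most $2^{\epsilon n}$ parameters from those that need at least $2^{(1-\epsilon)n}$ (Theorem 12).

The oracles do not help in any of these cases. The second result also has a finite-sample consequence: unless NP = RP, no polynomial-time learner can turn samples from a two-parent network into a network of any structure within distance $0.99$. For trees, efficient learning from samples is possible (Bhattacharyya, Gayen, Price and Vinodchandran, 2021).

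The hard distributions of Chickering et al. are perfect with respect to a DAG with hidden variables. We show that this property has to be given up (Theorem 15). For such distributions the two-parent problem is easy, and the number of parameters can be approximated within a factor of four when that DAG is given.

Our first reduction follows the plan of Chickering et al. (2003), in which each arc of a directed graph becomes a component with a cheap and an expensive configuration. The component and its analysis are different. Our second reduction borrows an idea from the proof by Goaoc, Paták, Patáková, Tancer and Wagner (2019) that shellability is NP-hard: a truth value is encoded by the choice of which redundant constraint to discard. From that work, Tancer and Tyomkyn (2025) deduce that it is NP-hard to decide whether a graph can be grown from a spanning tree by repeatedly completing triangles. They do not discuss Bayesian networks. However, if each edge is read as the sum of random bits at its endpoints, their theorem yields two-parent hardness for distributions with deterministic relations. It gives neither strict positivity nor the gaps above.

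## 2 BACKGROUND

A *Bayesian network* over variables $\mathbf X$ consists of a DAG $\mathcal G$ on $\mathbf X$ and a full conditional probability table for each variable $X$ given its parents. We say that $\mathcal G$ *includes* a distribution $p$ if $p$ is the product of some such tables. If $X$ has $r_X\ge2$ states, the number of parameters of $\mathcal G$ is

$$|\mathcal G|=\sum_X (r_X-1)\prod_{Y\in \mathbf{Pa}_X} r_Y .$$

All variables are binary except in Section 3.7, and sums of their values are taken in $\mathbb F_2$. A distribution is *perfect* with respect to a DAG if its conditional independences are exactly those given by d-separation. The total variation distance is $d_{TV}(p,q)=1-\sum_{\mathbf x}\min(p(\mathbf x),q(\mathbf x))$.

The following standard fact does not require positivity.

**Lemma 1 (Pearl, 1988)** *Fix a topological order of $\mathcal G$. Then $\mathcal G$ includes $p$ if and only if each variable is independent of its other predecessors given its parents. In that case, if $X$ and a predecessor $Y$ are dependent given all the other predecessors of $X$, then $Y$ is a parent of $X$.*

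Call a nonempty set of variables *headed* in $\mathcal G$ if one of its members has all the others as parents. This member is the last one in every topological order. The headed sets are those recorded by the characteristic imset of Studený, Hemmecke and Lindner (2010).

**Lemma 2** *We have $|\mathcal G|=\sum_{\mathbf T\text{ headed}}\prod_{X\in\mathbf T}(r_X-1)$. For binary variables, $|\mathcal G|$ is therefore the number of headed sets.*

**Proof:** In the definition of $|\mathcal G|$, write each $r_Y$ as $1+(r_Y-1)$ and expand. □

The decision problem of Chickering et al. (2003) is the following.

**LEARN**
INSTANCE: A distribution $p(\mathbf X)$, given as a Bayesian network from which some hidden variables may be summed out, and an integer $d$.
QUESTION: Is $p$ included in some DAG $\mathcal G$ on $\mathbf X$ with $|\mathcal G|\le d$?

We write $k$-LEARN when $\mathcal G$ must also have at most $k$ parents per node. We reduce from SAT and from two other problems. The first is NP-complete by a result of Gavril (1977).

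**DEGREE-BOUNDED FEEDBACK ARC SET (DBFAS)**
INSTANCE: A directed graph in which each vertex meets at most three arcs, and an integer $\kappa$.
QUESTION: Can the graph be made acyclic by deleting at most $\kappa$ arcs?

The second is a gap problem for linear equations.

**Theorem 3 (Håstad, 2001)** *Fix $s\ge1$ and $\delta>0$. Consider systems of equations over the group $\mathbb F_2^s$, each of which equates a sum of at most three unknowns with a constant. It is NP-hard to distinguish systems in which a fraction $1-\delta$ of the equations can be satisfied from systems in which at most a fraction $2^{-s}+\delta$ can be satisfied.*

Our first two reductions are built from *checks*. A check is a set of variables whose sum is required, or encouraged, to be zero. For a set $\mathbf T$ of variables, $\mathbf x(\mathbf T)$ denotes the sum of their values. We identify a set $y$ of checks with its indicator vector over $\mathbb F_2$, and we write $\partial y$ for the set of variables that lie in an odd number of the checks in $y$. The map $\partial$ is linear.

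## 3 MAIN RESULTS

Sections 3.1 and 3.2 show that 2-LEARN is NP-hard. Sections 3.3 and 3.4 establish the gap between two parents and $n^{1/2-\epsilon}$ parents, and Section 3.5 treats the approximation of the number of parameters. Section 3.6 extends the results to oracles and to samples. Section 3.7 shows what changes for distributions that are perfect with hidden variables.

### 3.1 A REDUCTION FROM DBFAS TO 2-LEARN

Take an instance of DBFAS with vertices $V_1,V_2,\dots$ and $m$ arcs. We may assume that it has no loops, sources or sinks. The in-degree $\iota_j$ of $V_j$ is then one or two, and each vertex has either a unique incoming arc or a unique outgoing arc.

We create a binary variable $V_j$ for each vertex, and binary variables $A_e,B_e,C_e$ for each arc $e$. For an arc $e=V_i\to V_j$, we call $\{V_i,A_e,B_e,C_e\}$ the *component* of $e$, and we create three checks inside it:

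$$\{V_i,A_e\},\qquad \{A_e,B_e\},\qquad \{V_i,B_e,C_e\}.$$

For each vertex we create the check $\mathbf K_j=\{V_j\}\cup\{C_e: e\text{ enters }V_j\}$. Any two checks share at most one variable. With $\varphi(0)=3/4$ and $\varphi(1)=1/4$, let

$$p(\mathbf x)=\prod_{\text{checks }\mathbf K}\varphi(\mathbf x(\mathbf K)).\tag{1}$$

There are as many checks as variables. The three checks of $e$ sum to $\{C_e\}$, and it follows in turn that every $\{V_j\}$, $\{A_e\}$ and $\{B_e\}$ is a sum of checks. Thus the map from assignments to check sums is a bijection, and $p$ is a strictly positive distribution. The parameter bound is

$$d=d_0+\kappa,\qquad d_0=8m+\sum_j2^{\iota_j}.$$

The factor of $\mathbf K_j$ in Equation 1 is a table for $V_j$ given the incoming variables $C_e$. It has $2^{\iota_j}$ parameters. The product $\varphi(v+a)\varphi(a+b)\varphi(v+b+c)$ that belongs to an arc $e=V_i\to V_j$ can be written as a product of tables in two ways.

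The *forward configuration* has the edges $V_i\to A_e\to B_e$ and $V_i\to C_e\leftarrow B_e$. Its tables are the three factors themselves, and it has $2+2+4=8$ parameters.

The *reversed configuration* has the edges $V_i\to B_e\leftarrow C_e$ and $V_i\to A_e\leftarrow B_e$. It has $1+4+4=9$ parameters. To obtain its tables, note that

$$\sum_a\varphi(v+a)\varphi(a+b)=\chi(v+b),\qquad \sum_b\chi(v+b)\varphi(v+b+c)=\psi(c),$$

where $\chi=(5/8,\,3/8)$ and $\psi=(9/16,\,7/16)$. The second sum does not depend on $v$. The tables for $C_e$, $B_e$ and $A_e$ are therefore

$$\psi(c),\qquad\frac{\chi(v+b)\varphi(v+b+c)}{\psi(c)},\qquad\frac{\varphi(v+a)\varphi(a+b)}{\chi(v+b)}.$$

Reversing every component gives an acyclic network for $p$ with no hidden variables and at most two parents per node. We use this network as the input to LEARN. Its entries come from a fixed finite set of rationals, so the reduction is polynomial.

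### 3.2 PROOFS FOR THE REDUCTION FROM DBFAS

We begin by determining the conditional independences of $p$. For a set $\mathbf S$ of variables, let $W=\{y:\partial y\subseteq\mathbf S\}$. Substituting $\varphi(z)=\frac12(1+\frac12(-1)^z)$ into Equation 1 and summing out the variables outside $\mathbf S$ gives

$$p(\mathbf x_{\mathbf S})=2^{-|\mathbf S|}\sum_{y\in W}2^{-|y|}(-1)^{\mathbf x(\partial y)}.\tag{2}$$

A *circuit* is a minimal nonempty member of $W$. We use three standard facts about binary matroids (Oxley, 2011).

- Every member of $W$ is a disjoint union of circuits.
- Lying in a common circuit is an equivalence relation on the checks that occur in $W$. We call its classes *blocks*.
- The blocks can be computed in polynomial time, and $W$ is the direct sum of its subspaces supported on the blocks.

Given distinct $X,Y\in\mathbf S$, the *type* of $y\in W$ is $(a(y),b(y))\in\mathbb F_2^2$, where $a(y)$ indicates whether $X\in\partial y$ and $b(y)$ indicates whether $Y\in\partial y$.

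**Lemma 4** *The following are equivalent.*

*(i) $X$ and $Y$ are dependent given $\mathbf S\setminus\{X,Y\}$.*

*(ii) Some block contains members $y,y'$ of $W$ with $a(y)=b(y')=1$.*

*(iii) Some circuit has type $(1,1)$.*

The step from (iii) to (i) is Ginibre's (1970) proof of the second Griffiths inequality, with attention to strictness. The step from (ii) to (iii) is related to the path theorem of Tutte (1958), but we prove it directly.

**Proof:** Suppose (ii) fails. The sum in Equation 2 factors over the blocks, and no factor involves both $X$ and $Y$. Hence (i) fails.

Suppose (ii) holds. One of $y$, $y'$ and $y+y'$ has type $(1,1)$. Let $z$ be a minimal member of this type within the block, and assume that it is not a circuit. By minimality, no nonempty member contained in $z$ has type $(0,0)$, so distinct members contained in $z$ have distinct types. They are therefore exactly $\emptyset$, two disjoint circuits $z_1,z_2$, and $z=z_1+z_2$.

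Among the circuits that meet both $z_1$ and $z_2$, choose $w$ with $w\setminus z$ minimal. The circuit $w$ contains neither $z_1$ nor $z_2$. Choose $\lambda_1,\lambda_2\in\mathbb F_2$ so that $w'=w+\lambda_1z_1+\lambda_2z_2$ has type $(1,1)$. Then $w'$ also meets both $z_1$ and $z_2$ and contains neither, and $w'\setminus z=w\setminus z$.

Suppose that $w'$ is a disjoint union of two or more circuits. Each of them has an element outside $z$, so by the choice of $w$ none of them meets both $z_1$ and $z_2$. Let $w''$ be the union of those that meet $z_1$. Then $w''+\lambda_1z_1$ agrees with $w$ on $z_1$, avoids $z_2$, and is contained in $w$. It is a nonempty proper subset of the circuit $w$ and belongs to $W$, which is impossible. Thus $w'$ is a circuit, and (iii) holds.

Finally, suppose (iii) holds. Let $M_{\alpha\beta}$ be the sum of $2^{-|y|}$ over the members of type $(\alpha,\beta)$. Set all variables in $\mathbf S\setminus\{X,Y\}$ to zero. By Equation 2, the resulting $2\times2$ table for $X$ and $Y$ is a positive multiple of $HMH$, where $H$ is the $2\times2$ Hadamard matrix. It suffices to show that $\det M\neq0$. Grouping pairs of members by their sum $\tau$, we obtain

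$$\begin{aligned}2\det M&=\sum_{\tau\text{ of type }(1,1)}\ \sum_{y\in W}(-1)^{a(y)+b(y)}\,2^{-|y|-|y+\tau|}\\&=\sum_{\tau\text{ of type }(1,1)}2^{-|\tau|}\sum_{y\in W}(-1)^{a(y)+b(y)}\prod_{\mathbf K\notin\tau}\Big(\tfrac58+\tfrac38(-1)^{y_{\mathbf K}}\Big).\end{aligned}$$

Expanding the product gives a positive combination of character sums over $W$, each equal to $0$ or $|W|$. Let $\tau$ be a circuit of type $(1,1)$. The common kernel in $W$ of the coordinates outside $\tau$ is $\{\emptyset,\tau\}$, and $a+b$ vanishes on it. So on $W$, the function $a+b$ is a sum of some of these coordinates, and the corresponding character sum is $|W|$. Hence $\det M>0$. □

**Theorem 5** *If the instance of DBFAS has a solution, then $p$ is included in a DAG with at most two parents per node and at most $d$ parameters.*

**Proof:** Use the reversed configuration for the deleted arcs and the forward configuration for the rest. Add the edge $C_e\to V_j$ for each arc $e$ entering $V_j$. Each component is acyclic, and $C_e$ has no parents in a reversed component. A directed cycle would thus follow a cycle of undeleted arcs, so there is none. This DAG includes $p$ and has at most $d_0+\kappa$ parameters. □

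**Theorem 6** *If $p$ is included in any DAG $\mathcal G$ with $|\mathcal G|\le d$, then the instance of DBFAS has a solution.*

**Proof:** Fix a topological order of $\mathcal G$. Let $X$ be the last variable of a check $\mathbf K$, and let $\mathbf S$ consist of $X$ and its predecessors. Then $\{\mathbf K\}$ is a circuit. By Lemmas 4 and 1, every other member of $\mathbf K$ is a parent of $X$.

Consequently the following sets are headed: all singletons, and all subsets of a check that have at least two members and contain the last variable of that check. They are distinct, because two checks share at most one variable. There are $3+(1+1+3)=8$ of them for each arc and $1+(2^{\iota_j}-1)$ for each vertex, for a total of $d_0$. Each lies inside a check. Call a headed set *extra* if it lies inside no check. By Lemma 2, there are at most $\kappa$ extra sets.

Call a vertex $V_j$ *good* if $V_j$ is last in $\mathbf K_j$ and, for every arc $e$ entering $V_j$, the variable $C_e$ is last in the component of $e$. If $V_j$ is not good, there are two cases.

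- For some arc $e=V_i\to V_j$, the last variable of the component is $V_i$, $A_e$ or $B_e$. This variable is last in every check of the component that contains it, and any two of $V_i,A_e,B_e$ share such a check. So $\{V_i,A_e,B_e\}$ is extra.
- Otherwise, the last variable of $\mathbf K_j$ is some $C_e$, which is also last in its component. Both $V_j$ and $B_e$ are then parents of $C_e$. So $\{V_j,B_e,C_e\}$ is extra.

In either case the extra set contains exactly one variable $B_e$, and $e$ enters $V_j$. Different vertices therefore yield different extra sets, and at most $\kappa$ vertices fail to be good.

If $e=V_i\to V_j$ and $V_j$ is good, then $V_i$ precedes $C_e$, which precedes $V_j$. Hence every directed cycle of the instance contains a vertex that is not good. For each such vertex, delete its unique incoming arc or its unique outgoing arc. This destroys all cycles. □

**Theorem 7** *For every $k\ge2$, $k$-LEARN is NP-hard. This holds even when the variables are binary, the distribution is strictly positive, and the input is a two-parent network without hidden variables.*

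**Proof:** Combine Theorems 5 and 6. □

### 3.3 A GAP REDUCTION FROM SAT

We first encode a CNF formula as a small linear system, and then replace each unknown of the system by a large graph. Let the formula have $\nu$ Boolean variables. By adding the clauses $x\vee\bar x$, we may assume that every literal occurs.

The system $\Sigma$ is over $\mathbb F_2$. It has unknowns $a_\ell,b_\ell$ for each literal $\ell$, an unknown $c$ for each clause, and one further unknown $z$. Its equations are

$$\begin{array}{lll}
\text{(E1)}& a_\ell+b_\ell=0&\text{for each literal }\ell,\\
\text{(E2)}& a_\ell+b_\ell+c=0&\text{for each clause }c\text{ and each literal }\ell\text{ of }c,\\
\text{(E3)}& a_x+a_{\bar x}+z=0&\text{for each Boolean variable }x,\\
\text{(E4)}& z+\sum_c c=0.
\end{array}$$

The solutions are the assignments in which $z$ and every $c$ are zero and $a_x=b_x=a_{\bar x}=b_{\bar x}$ for each $x$. They form a space of dimension $\nu$. We identify an equation with its set of unknowns, and we let $\sigma$ be the sum of the sizes of the equations. Every unknown lies in at least two equations.

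Fix an integer $L\ge4$. For each unknown $u$ we build a graph called the *wall* of $u$. The wall is a sequence of sections. There is one *port* for each equation that contains $u$, and there are $L$ *bars* between each pair of consecutive ports. The wall has $L$ disjoint *rows*. Each row is a path through all the sections in order, with one vertex in each port and two consecutive vertices in each bar. The only other edges lie inside the bars: in each bar, for each $j<L$, the second vertex of row $j$ is joined to the first vertex of row $j+1$.

Each bar is thus a path that meets every row, and its vertices separate the earlier sections from the later ones. The wall is connected.

We create one binary variable for each edge of each wall, and $L$ binary variables $X_{E,1},\dots,X_{E,L}$ for each equation $E$. There are $\Theta(\sigma L^2)$ variables in all. Each wall vertex defines a check. It consists of the edges at that vertex, together with $X_{E,j}$ if the vertex lies in row $j$ of a port for $E$. Every check has two or three variables. Let $p_0$ be the uniform distribution on the assignments in which every check sums to zero.

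A set $y$ of checks is now a labeling of the wall vertices by $\mathbb F_2$. An edge belongs to $\partial y$ when its endpoints have different labels. The variable $X_{E,j}$ belongs to $\partial y$ when the labels in row $j$ of the ports for $E$ sum to one.

Because $p_0$ is uniform on a subspace, a variable $X\notin\mathbf S$ is either determined by $\mathbf S$, or is uniform and independent of $\mathbf S$. It is determined exactly when $X\in\partial y\subseteq\mathbf S\cup\{X\}$ for some $y$.

### 3.4 PROOFS FOR THE REDUCTION FROM SAT

**Lemma 8** *If the formula is satisfiable, then $p_0$ is included in a DAG with at most two parents per node.*

**Proof:** Fix a satisfying assignment. List first the $\nu$ unknowns $a_\ell$ with $\ell$ true, and call them *free*. Continue with the $b_\ell$ for true $\ell$, the clause unknowns, $z$, the $a_\ell$ for false $\ell$, and the $b_\ell$ for false $\ell$. Every unknown $u$ that is not free is the last unknown of some equation $E_u$. These equations have the forms E1, E2, E4, E3 and E1, respectively.

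Choose a rooted spanning tree of each wall. If $u$ is not free, take as root the row-1 vertex of its port for $E_u$, and call $X_{E_u,1}$ the *pivot* of this root. The roots of the $\nu$ free walls have no pivot. The pivot of any other vertex is the edge to its parent in the tree.

List the vertices wall by wall in the order above, with parents before children. The pivot of a vertex occurs in the check of that vertex and in no later check. So the pivots are distinct, and the checks that have pivots are linearly independent. Each solution of $\Sigma$, extended constantly over the walls, lies in the kernel of $\partial$. The rank of all the checks is therefore at most the number of vertices minus $\nu$. It follows that the checks with pivots span all the checks.

Make each variable that is not a pivot a uniform variable without parents. Make each pivot the sum of the other variables, at most two, in its check. A parent that is itself a pivot belongs to a later vertex, so this network is acyclic. It generates $p_0$. □

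Call a labeling $y$ *light* if $|\partial y|<L$. A *link* of $u$ is a path in the wall of $u$ that joins two different ports.

**Lemma 9** *For each light $y$ there is a solution $\hat y$ of $\Sigma$ with the following property: if $y$ is constant on a link of $u$, then its value there is $\hat y(u)$.*

**Proof:** For each $j$, collect the edges of row $j$ in all walls and the variables $X_{E,j}$ for all $E$. These $L$ sets are disjoint, so one of them avoids $\partial y$. For that $j$, the labeling $y$ is constant on row $j$ of each wall, and these constants $\hat y(u)$ satisfy every equation.

At least $L$ disjoint bars lie between the ends of a link of $u$. One of them has no edge in $\partial y$, so $y$ is constant on it. This bar meets both the link and row $j$. □

**Lemma 10** *If the formula is unsatisfiable, then in every ordering of the variables of $p_0$ some variable is determined by its predecessors, but not by any set of at most $L-2$ of them.*

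**Proof:** Suppose that an ordering $X_1,\dots,X_N$ has no such variable. We construct a satisfying assignment.

Let $W_i=\{y:\partial y\subseteq\{X_1,\dots,X_i\}\}$. We claim that each $W_i$ is spanned by its light members. This is clear for $W_0$. If $W_i\ne W_{i-1}$, then $X_i$ is determined by its predecessors, and hence by at most $L-2$ of them. This gives a light member of $W_i\setminus W_{i-1}$. Since $W_{i-1}$ has codimension one in $W_i$, the claim follows by induction.

At stage $i$, call an edge *late* if it is not among $X_1,\dots,X_i$. Let $D_i$ be the set of unknowns that have a link made of late edges. The main step is the following property.

(∗) *Every assignment $\alpha:D_i\to\mathbb F_2$ that satisfies the equations contained in $D_i$ extends to a solution of $\Sigma$.*

To prove (∗), define a labeling $y$. For $u\in D_i$, label the whole wall of $u$ with $\alpha(u)$. For each equation $E$ with $\sum_{u\in E\cap D_i}\alpha(u)=1$, choose an unknown in $E\setminus D_i$, which exists by the hypothesis on $\alpha$. In its wall, give the label one to the port for $E$ and to all vertices reachable from that port by late edges. These vertices meet no other port, because the unknown is not in $D_i$. Label all remaining vertices zero.

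No late edge and no $X_{E,j}$ belongs to $\partial y$, so $y\in W_i$. Write $y=\sum_h y_h$ with each $y_h\in W_i$ light. If $u\in D_i$, then each $y_h$ is constant on a late link of $u$. Evaluating the sum on this link and applying Lemma 9 gives $\alpha(u)=\sum_h\hat y_h(u)$. Thus $\sum_h\hat y_h$ is the required solution.

Now $D_N$ is empty and $D_0$ contains every unknown. Passing from $i$ to $i-1$ adds at most one late edge, and so adds at most one unknown. Hence there is an $i$ such that $D=D_i$ omits $z$ and $D_{i-1}=D\cup\{z\}$. Every equation contained in $D$ has the form E1 or E2. We apply (∗) three times.

First, $D$ cannot contain both $a_x$ and $a_{\bar x}$. Otherwise the indicator of $\{a_x,b_x\}\cap D$ would satisfy all equations contained in $D$, while giving $a_x\ne a_{\bar x}$.

Second, the indicator of $z$ on $D\cup\{z\}$ does not extend to a solution. So some equation contained in $D\cup\{z\}$ involves $z$. By the first point it does not have the form E3. It is therefore E4, and $D$ contains every clause unknown.

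Third, for each clause $c$, the indicator of $c$ on $D$ does not extend to a solution. So some equation contained in $D$ involves $c$, which means that $a_\ell\in D$ for some literal $\ell$ of $c$.

The literals $\ell$ with $a_\ell\in D$ are therefore consistent, and they satisfy every clause. □

**Theorem 11** *For each $\epsilon\in(0,1/2)$ there is a $\delta>0$ such that, given a distribution $p$ over $n$ binary variables, it is NP-hard to distinguish the following cases.*

*(a) $p$ is included in a DAG with at most two parents per node.*

*(b) Every Bayesian network $q$ over these variables with at most $n^{1/2-\epsilon}$ parents per node has $d_{TV}(p,q)\ge1-2^{-n^\delta}$.*

**Proof:** Let $\gamma=\lceil1/\epsilon\rceil$ and $L=\sigma^\gamma$. Let $p$ be the product of $\sigma$ independent copies of $p_0$, so that $n=\Theta(\sigma^{2\gamma+2})$. Put $k=\lfloor n^{1/2-\epsilon}\rfloor$ and $\delta=1/(2\gamma+3)$. By padding the formula, we may assume that $\sigma$ is large enough that

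$$\sigma(k+1)\le L-2\qquad\text{and}\qquad n^\delta\le\sigma/2.$$

Gaussian elimination expresses every variable as a sum of independent uniform bits. Taking these bits and the partial sums as hidden variables gives a polynomial-size description of $p$.

If the formula is satisfiable, (a) follows from Lemma 8. Suppose that it is unsatisfiable. Let $q$ have at most $k$ parents per node, and fix a topological order for $q$. Apply Lemma 10 to each copy, and list the resulting variables in this order as $Y_1,\dots,Y_\sigma$. Since the copies are independent, each $Y_j$ is uniform under $p$ and is independent of every set of at most $L-2$ of its predecessors.

Let $f(\mathbf x)$ be the product of the table entries of $q$ at $Y_1,\dots,Y_\sigma$. Consider the variables $Y_1,\dots,Y_{j-1}$ together with the parents of $Y_1,\dots,Y_j$. They all precede $Y_j$, and there are at most $L-2$ of them. Conditioned on them, the first $j-1$ factors of $f$ are fixed and the $j$th factor has mean $1/2$. By induction, $\mathbb E_p[f]=2^{-\sigma}$.

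Let $g(\mathbf x)$ be the product of the table entries of $q$ at the variables that are not determined under $p$ by their predecessors. Then $g$ sums to one over the support of $p$. Indeed, it is the distribution obtained by drawing these variables from their tables and giving the other variables their determined values. No $Y_j$ contributes to $g$, so $q\le fg$. Summing over the support of $p$ and applying the Cauchy–Schwarz inequality, we obtain

$$1-d_{TV}(p,q)\le\sum\sqrt{pq}\le\Big(\sum pf\Big)^{1/2}\Big(\sum g\Big)^{1/2}=2^{-\sigma/2}.$$

This proves (b). □

In case (a), at most $4n$ parameters represent $p$ exactly. In case (b), even a rough fit requires more than $2^{n^{1/2-\epsilon}}$ parameters.

### 3.5 A REDUCTION FROM LINEAR EQUATIONS

A larger gap is possible if the good network need not be sparse. The idea is that choosing the parents of a single node amounts to decoding a linear code, a problem shown to be hard by Berlekamp, McEliece and van Tilborg (1978).

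**Theorem 12** *For each $\epsilon\in(0,1/2)$, it is NP-hard to distinguish distributions over $n$ binary variables that are included in a DAG with at most $2^{\epsilon n}$ parameters from those that require at least $2^{(1-\epsilon)n}$ parameters.*

**Proof:** Let $\delta=\epsilon/3$, and choose $s$ with $2^{-s}\le\delta$. Take a system from Theorem 3 with $r$ unknowns and $m$ equations, and write equation $e$ as $\sum_{u\in e}\alpha_u=b_e$. By taking $\lceil1/\delta\rceil$ disjoint copies and then repeating every equation equally often, we may assume that each unknown occurs in at most $\delta m$ equations, that $r+1\le\delta m$, and that $m$ is large.

Create an independent uniform bit $X_e$ for each equation, and a variable $Y_u=\sum_{e\ni u}X_e$ for each unknown. Let $R=\sum_eb_eX_e\in\mathbb F_2^s$, and create a variable $Z$ that equals one exactly when $R=0$. The observed variables are the $X_e$, the $Y_u$ and $Z$, so $n=m+r+1\le(1+\delta)m$. A circuit of two-input gates describes their distribution as a polynomial-size network with hidden variables.

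For any assignment $\alpha$, we have

$$R=\sum_u\alpha_uY_u+\sum_e\Big(b_e+\sum_{u\in e}\alpha_u\Big)X_e .$$

If $\alpha$ violates at most $\delta m$ equations, then $Z$ is a function of at most $2\delta m$ other variables. Each $Y_u$ is a function of at most $\delta m$ of the $X_e$. This gives a DAG with at most $n2^{2\delta n}\le2^{\epsilon n}$ parameters.

Now suppose that every assignment violates at least $(1-2\delta)m$ equations, and consider any network that represents the distribution. The all-zero point has probability zero, so the table entry of some node vanishes there. Let $\mathbf T$ consist of this node and its parents. Every point that is zero on $\mathbf T$ has probability zero. Changing $Z$ to one in the all-zero point gives a point of positive probability, so $Z\in\mathbf T$.

It follows that $R=0$ whenever the linear forms in $\mathbf T\setminus\{Z\}$ vanish. Hence

$$R=\sum_{Y_u\in\mathbf T}\alpha_uY_u+\sum_{X_e\in\mathbf T}\beta_eX_e$$

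for some $\alpha_u,\beta_e\in\mathbb F_2^s$. Set the remaining $\alpha_u$ to zero. Comparing coefficients shows that $\alpha$ satisfies every equation $e$ with $X_e\notin\mathbf T$. So the node has $|\mathbf T|-1\ge(1-2\delta)m\ge(1-\epsilon)n$ parents. □

The complete DAG includes every distribution and has $2^n-1$ parameters. The exponent in Theorem 12 is therefore optimal up to $\epsilon$.

### 3.6 EXTENSIONS

Chickering et al. (2003) consider three constant-time oracles. The *independence oracle* decides whether $X$ and $Y$ are independent given an arbitrary set $\mathbf S$. The *constrained inference oracle* returns marginal probabilities for sets of bounded size. The *constrained information oracle* returns the conditional mutual information of $X$ and $Y$ given a set of bounded size.

**Theorem 13** *Theorems 7, 11 and 12 remain true when the learning algorithm may use all three oracles.*

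**Proof:** As in Chickering et al. (2003), it suffices to simulate the oracles in polynomial time on the instances that the reductions produce. An information query reduces to a bounded number of inference queries, so we consider only the other two oracles.

For Theorem 7, independence is decided by condition (ii) of Lemma 4, which can be tested by computing the blocks and a basis for each. Marginals are given by Equation 2. That sum has at most $2^{|\mathbf S|}$ terms, because $\partial$ is injective.

For Theorem 11, all variables are linear functions of uniform bits. Both kinds of query are answered by Gaussian elimination.

For Theorem 12, every variable except $Z$ is linear, and $Z$ is a function of the $s$ linear bits of $R$. An inference query thus concerns a bounded number of linear forms. For an independence query about $U$ and $U'$ given $\mathbf S$, let $w$ consist of $R$ and those of $U,U'$ that differ from $Z$. Given the values of $\mathbf S\setminus\{Z\}$, the vector $w$ is uniform on a coset of a fixed subspace. Gaussian elimination finds this subspace and the cosets that occur, of which there are at most $2^{s+2}$. Each coset gives an explicit distribution for $(U,U',Z)$. We test the independence in each, conditioning on $Z$ if $Z\in\mathbf S$. □

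Next we consider a learner that receives only data. The conversion follows a standard pattern (Pitt and Valiant, 1988).

**Corollary 14** *Unless NP = RP, no randomized algorithm running in time polynomial in $n$ has the following guarantee. Given independent samples from any strictly positive network over $n$ binary variables with at most two parents per node, it outputs, with probability at least $2/3$, a Bayesian network over these variables, with explicit tables, at total variation distance at most $0.99$.*

**Proof:** Run such an algorithm, up to its time bound, on samples from the distribution $p$ of Theorem 11. Reject if it does not output a network, and otherwise call the output $q$.

Suppose the formula is satisfiable. Flip each pivot in the networks of Lemma 8 independently with probability $2^{-n}$. This gives a strictly positive two-parent network within distance $n2^{-n}$ of $p$. Polynomially many samples from the two distributions are within distance $o(1)$ of each other. So with probability at least $2/3-o(1)$, we have $d_{TV}(p,q)\le0.99+o(1)$.

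Suppose the formula is unsatisfiable. The tables of $q$ have polynomial size, so each node has $O(\log n)$ parents, and $d_{TV}(p,q)=1-o(1)$.

We can sample from $p$ and evaluate both $p$ and $q$. We can therefore estimate $1-d_{TV}(p,q)=\mathbb E_p[\min(1,q/p)]$ to within $0.001$ with high probability. This places SAT in BPP, which implies NP = RP. □

### 3.7 DISTRIBUTIONS THAT ARE PERFECT WITH HIDDEN VARIABLES

Our last result shows that, unless P = NP, the preceding theorems cannot be proved with distributions of the kind used by Chickering et al. (2003). The variables need not be binary here.

**Theorem 15** *Let $p(\mathbf X)$ be a marginal of a distribution that is perfect with respect to a DAG $\mathcal H$.*

*(a) If a DAG with at most two parents per node includes $p$, then $p$ is perfect with respect to such a DAG on $\mathbf X$. Consequently, 2-LEARN can be solved for these distributions in polynomial time with an independence oracle.*

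*(b) Given $\mathcal H$, one can find in polynomial time a DAG that includes $p$ and has at most four times the minimum number of parameters.*

**Proof:** By Richardson and Spirtes (2002), the independences of $p$ are exactly the m-separations of a graph $\mathcal M$ on $\mathbf X$. This graph has directed and bidirected edges, with at most one edge per pair, and its directed edges go from ancestors to descendants in $\mathcal H$. The m-separation criterion is d-separation, with a collider being a node at which two arrowheads meet. Equivalently, two nodes are connected given $\mathbf S$ if some walk between them has all its colliders in $\mathbf S$ and all its other nodes outside $\mathbf S$ (Koster, 2002).

A *district* $\mathbf D$ is a connected component of the bidirected part of $\mathcal M$, possibly a single node. Let $\mathbf D^+$ consist of $\mathbf D$ and its parents. Any two members of $\mathbf D^+$ are joined by a path whose interior nodes are colliders in $\mathbf D$. By Lemma 1, the set $\mathbf D^+$ is therefore headed in every DAG that includes $p$.

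(a) Here $|\mathbf D^+|\le3$ for every district. We remove the bidirected edges by the following rule, a simple case of the transformations of Zhang and Spirtes (2005). Replace $B\leftrightarrow A$ by $B\to A$ if every other edge with an arrowhead at $B$, say from $C$, has a *companion*: an edge from $C$ with the same mark at $C$ and an arrowhead at $A$.

The rule preserves m-separation. To see this, take a shortest connecting walk in either graph. It has no segment $A,B,A$, because the two occurrences of $A$ would be both colliders or both non-colliders, and could be merged. It has no segment $C,B,A$ (or its reverse) with an arrowhead at $B$ from $C$, because the companion edge would shorten it. So every node of the walk has the same status in both graphs.

In a district $\{A,B\}$ there is at most one outside parent. Name the nodes so that every parent of $B$ is a parent of $A$, and apply the rule. A district with three nodes has no outside parents. If it has three bidirected edges, apply the rule to any one of them. We are left with a path $B\leftrightarrow A\leftrightarrow C$, possibly with an edge $B\to C$. Apply the rule to obtain $B\to A$, and then $C\to A$.

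The resulting graph is acyclic. A three-node district is internally acyclic and has no entering edges. A cycle through a new edge $B\to A$ of a two-node district could bypass that edge by a companion, and repeating this would give a directed cycle in $\mathcal M$. Thus $p$ is perfect with respect to a DAG with at most two parents per node.

For such a distribution, the SGS algorithm with conditioning sets of size at most two finds a perfect DAG in polynomial time (Spirtes, Glymour and Scheines, 2000). A perfect DAG has the fewest parameters among the DAGs that include $p$ (Chickering, 2002). All perfect DAGs have the same maximum number of parents, because they are related by covered edge reversals (Chickering, 1995), each of which exchanges two parent counts. To solve 2-LEARN, we run this algorithm and check the parent bound, the parameter bound and inclusion. By Lemma 1 and the chain rule, inclusion can be checked with $O(n^2)$ independence queries.

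(b) Order $\mathbf X$ consistently with $\mathcal H$. Make a predecessor $Y$ a parent of $X$ when the two are d-connected in $\mathcal H$ given the other predecessors of $X$. Since d-separation satisfies the intersection property, the resulting DAG $\mathcal F$ includes $p$ by Lemma 1.

Consider a path in $\mathcal M$ that connects $X$ to such a parent $Y$. Each of its nodes is an ancestor of an endpoint or of the conditioning set, so the path uses only $X$ and its predecessors. All its interior nodes are therefore colliders, and it has an arrowhead at $X$. Thus $Y\in\mathbf D^+$, where $\mathbf D$ is the district of $X$. With $\rho(\mathbf D)=\prod_{Y\in\mathbf D^+}r_Y$, Lemma 2 gives $|\mathcal F|\le\sum_{\mathbf D}\rho(\mathbf D)$.

Now let $\mathcal G$ be any DAG that includes $p$. For each district, let $U$ be the member of $\mathbf D^+$ that has all the others as parents in $\mathcal G$. Let $U'$ be the last member of $\mathbf D^+$ in our order, and note that $U'\in\mathbf D$. The sets $\mathbf T$ with $\{U,U'\}\subseteq\mathbf T\subseteq\mathbf D^+$ are headed in $\mathcal G$. Their total contribution in Lemma 2 is

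$$\rho(\mathbf D)\prod_{Y\in\{U,U'\}}\Big(1-\frac1{r_Y}\Big)\ge\frac{\rho(\mathbf D)}4 .$$

Each such $\mathbf T$ determines $U'$, and hence $\mathbf D$. So no set is counted twice, and $|\mathcal G|\ge|\mathcal F|/4$. □

## 4 CONCLUSION

We have shown that large-sample learning is NP-hard as soon as a node may have two parents, as Chickering, Meek and Heckerman (2003) conjectured. The problem stays hard when the learner may use exponentially more parameters than necessary, and when it may fit the distribution only roughly. For distributions that are perfect with respect to a DAG with hidden variables, on the other hand, their bound of three parents is best possible unless P = NP.

Several questions remain. The exponent $1/2$ in Theorem 11 comes from the area of a wall, and we do not know whether it can be raised to one. The distributions in Theorems 11 and 12 contain deterministic relations. Corollary 14 removes these for learners that see only samples, but we have not proved comparable gaps for strictly positive distributions with an exact independence oracle. Finally, our networks have undirected cycles, so they do not settle whether polytrees with a bounded number of parents can be learned efficiently from samples, a question raised by Choo, Yang, Bhattacharyya and Canonne (2023).
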